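\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\PKF}{\mathcal{P}_{\mathrm{KF}}}

\begin{document}

\title{A Short Proof of the Family-optimal Solution to\\
Covariance Intersection Problems\\ with Schur Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Overlapping covariance intersection (OCI) fuses estimates whose joint error covariance is $R+CPC^\top$, where only bounds on components of $P$ are available. For $R=0$ and invertible $C$, Pedroso, Heemels, and Batista showed that the best fusion within the Kahan family of bounds is found by optimizing subject to one linear matrix inequality, and that a rank condition decides feasibility. We give a short, self-contained proof of their theorem. A Schur complement makes the constraint linear, a congruence removes the gain, and a rank-one perturbation yields the rank condition. Singular members of the family need no separate treatment, and no assumption on the optimality criterion is used. The argument also recovers the known result for $R\succ0$, and hence the family-optimal solutions to covariance intersection and to split covariance intersection with a positive definite known component.
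\end{abstract}

\section{Introduction}

Vehicles and satellites that localize themselves cooperatively improve their estimates by exchanging them with their neighbors. After a few exchanges, the estimation errors are correlated in ways that no single agent can track. An agent that treats them as independent counts the same information repeatedly and becomes overconfident.

Covariance intersection (CI) \cite{JU} prevents this by reporting a covariance bound that is valid for every possible cross-correlation. Split covariance intersection (SCI) \cite{LNY,Cros} also exploits an error component whose covariance is known. For two estimates, CI is optimal among conservative linear unbiased fusion rules \cite{Reinhardt,Trumpf}, but for three or more it need not be \cite{Reinhardt}. It is therefore customary to optimize within a tractable family of bounds.

Pedroso, Heemels, and Batista \cite{PHB} treat both methods as instances of overlapping covariance intersection (OCI), a problem that originates in \cite{OCI}. Their main result \cite[Theorem~1]{PHB} gives the family-optimal solution when the error covariance is $CPC^\top$, with $C$ invertible and $P$ uncertain. Its proof passes through an auxiliary robust problem with a new matrix variable. Relating the two problems takes two spectral factorizations, a pseudoinverse, a change of basis with a rank computation, and several results and proof steps imported from \cite{OCI}.

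In this paper, we bypass the auxiliary problem. The difficulty in the theorem is that an inverse covariance bound in the family may be singular, so that no worst-case covariance exists. Once the constraint is written as a block matrix inequality, this bound enters linearly and is never inverted. Its rank then plays no role.

The tools are classical. Conservative estimation is posed as a robust semidefinite program (SDP) in \cite{Forsling}. Fusion from a finite, positive definite bound on the joint covariance is described in \cite[Lemmas~1--3]{Cros}. The closest precedent is the work of Trumpf, Zamani, and Manzie \cite{Trumpf}. For CI with two partial estimates, our inequality \eqref{eq:joint} is a rescaling of the one in \cite[Theorem~5]{Trumpf}. They obtain an SDP as well, and a longer analysis gives them the stronger conclusion, specific to two estimates, that restricting to the family loses nothing. Our elimination of the gain is the Gauss--Markov theorem (see, e.g., \cite{Pukelsheim}) in block form.

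\subsection{Contributions}

This paper makes two contributions:
\begin{itemize}
\item We prove \cite[Theorem~1]{PHB} in full, including the feasibility statement and without its monotonicity assumption on the criterion. The whole proof is in Appendices~\ref{app:lemma} and~\ref{app:main}. It relies only on the Schur complement criterion for a positive definite block.
\item We show that the same steps prove the companion result for a positive definite known covariance term, which \cite{PHB} quotes from \cite{OCI}. The CI and SCI results of \cite{PHB} follow by substitution.
\end{itemize}

\subsection{Notation}

We write $S^n_+$ and $S^n_{++}$ for the symmetric positive semidefinite and positive definite matrices of order $n$. For symmetric matrices, $A\succeq B$ means $A-B\in S^n_+$, and $A\succ B$ means $A-B\in S^n_{++}$. The Moore--Penrose inverse of $A$ is $A^+$, and $\Delta^M$ is the set of nonnegative vectors in $\R^M$ whose entries sum to one.

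\section{Unifying Problem}

This section recalls the setting of \cite{PHB} and states the results. Their proofs are in the appendices.

\subsection{Overlapping Covariance Intersection Problem}

Partial estimates of a state $x\in\R^n$ are stacked into $z=Hx+e\in\R^o$, where $H$ is known and $e$ has zero mean and covariance $R+CPC^\top$. The matrices $R\in S^o_+$ and $C\in\R^{o\times m}$ are given. All that is known about $P$ is that it lies in
\begin{equation*}
\Pcal:=\{P\in S^m_{++}: W_bPW_b^\top\preceq X_b,\ b=1,\dots,M\},
\end{equation*}
where $W_b\in\R^{o_b\times m}$ and $X_b\in S^{o_b}_{++}$. Let $W:=[W_1^\top\ \cdots\ W_M^\top]^\top$.

A gain $K\in\R^{n\times o}$ gives an unbiased estimate $Kz$ exactly when $KH=I$. For a criterion $J:S^n_+\to\R$, the OCI problem is
\begin{equation}\label{eq:oci}
\begin{aligned}
\min_{K,\;B\in S^n_+}\ & J(B)\\
\text{s.t.}\ \ & KH=I,\\
& B\succeq K(R+CPC^\top)K^\top\quad\forall P\in\Pcal.
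\end{aligned}
\end{equation}
In \cite{PHB} it is assumed that $B\succ B'$ implies $J(B)>J(B')$. Here $J$ is arbitrary.

\subsection{Family-optimal Solution}

For $\omega\in\Delta^M$, define
\begin{align*}
Y_\omega&:=\textstyle\sum_{b=1}^M\omega_bW_b^\top X_b^{-1}W_b,\\
\PKF(\omega)&:=\{P\in S^m_{++}:P^{-1}\succeq Y_\omega\}.
\end{align*}
These sets form the \emph{Kahan family}, named after \cite{Kahan}. The matrix $Y_\omega$ is positive semidefinite and may be singular. The next fact is \cite[Lemma~1]{PHB}, which we reprove for completeness.

\begin{lemma}\label{lem:incl}
For every $\omega\in\Delta^M$, $\Pcal\subseteq\PKF(\omega)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

A pair $(K^\star,B^\star)$ is \emph{Kahan-family-optimal} for \eqref{eq:oci} if, together with some $\omega^\star$, it solves
\begin{equation}\label{eq:kahan}
\begin{aligned}
\min_{\substack{K,\;B\in S^n_+\\ \omega\in\Delta^M}}\ & J(B)\\
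\text{s.t.}\ \ & KH=I,\\
& B\succeq K(R+CPC^\top)K^\top\ \ \forall P\in\PKF(\omega).
\end{aligned}
\end{equation}
We begin with $R=0$. As in \cite{PHB}, $C$ is then square and invertible.

\begin{theorem}[cf.\ {\cite[Theorem~1]{PHB}}]\label{th:main}
Let $R=0$, let $C$ be invertible, and put $Z_\omega:=C^{-\top}Y_\omega C^{-1}$. For any $J$, if $(B^\star,\omega^\star)$ solves
\begin{equation}\label{eq:sdp}
\min_{B\in S^n_+,\;\omega\in\Delta^M} J(B)\quad\text{s.t.}\quad
\begin{bmatrix}B&I\\ I&H^\top Z_\omega H\end{bmatrix}\succeq0,
\end{equation}
then the gain
\begin{equation}\label{eq:gain}
K_\omega:=(H^\top Z_\omega H)^{-1}H^\top Z_\omega
\end{equation}
is well defined at $\omega=\omega^\star$, and $(K_{\omega^\star},B^\star)$ is Kahan-family-optimal for \eqref{eq:oci}. Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] $H^\top C^{-\top}W^\top WC^{-1}H$ is nonsingular;
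\item[(b)] problem \eqref{eq:sdp} is feasible;
\item[(c)] the OCI problem \eqref{eq:oci} is feasible.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{mdframed}
The proof shows that \eqref{eq:kahan} and \eqref{eq:sdp} admit exactly the same pairs $(B,\omega)$. Since $B$ is left unchanged in passing between the two problems, no property of $J$ is needed.
\end{mdframed}

For $R\succ0$ and $Y\in S^m_+$, define
\begin{equation*}
\Phi(Y):=R^{-1}-R^{-1}C(Y+C^\top R^{-1}C)^+C^\top R^{-1}.
\end{equation*}

\begin{theorem}[cf.\ {\cite[Theorem~2]{PHB}, \cite{OCI}}]\label{th:pd}
Let $R\succ0$, let $C\in\R^{o\times m}$, and put $Z_\omega:=\Phi(Y_\omega)$. For any $J$, if $(U^\star,B^\star,\omega^\star)$ solves
\begin{equation}\label{eq:sdp2}
\begin{aligned}
\min_{\substack{U,B\in S^n_+\\ \omega\in\Delta^M}}\ & J(B)\\
\text{s.t.}\ \ &\begin{bmatrix}B&I\\ I&H^\top R^{-1}H-U\end{bmatrix}\succeq0,\\
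&\begin{bmatrix}U&H^\top R^{-1}C\\ C^\top R^{-1}H&Y_\omega+C^\top R^{-1}C\end{bmatrix}\succeq0,
\end{aligned}
\end{equation}
then $K_{\omega^\star}$ in \eqref{eq:gain} is well defined and $(K_{\omega^\star},B^\star)$ is Kahan-family-optimal for \eqref{eq:oci}. Each of \eqref{eq:oci} and \eqref{eq:sdp2} is feasible exactly when $H^\top\Phi(W^\top W)H$ is nonsingular.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pd}.
\end{proof}

The constraints of \eqref{eq:sdp} and \eqref{eq:sdp2} are linear matrix inequalities. Both problems are therefore SDPs when $J$ is, for example, the trace.

\begin{remark}
If the gain is kept as a variable, $C$ and $R\succeq0$ can be arbitrary. Write $R=SS^\top$. The last constraint of \eqref{eq:kahan} is then equivalent to
\begin{equation*}
\begin{bmatrix}B&KS&KC\\ (KS)^\top&I&0\\ (KC)^\top&0&Y_\omega\end{bmatrix}\succeq0,
\end{equation*}
a linear matrix inequality in $(K,B,\omega)$. Indeed, by \eqref{eq:schur} below, the constraint at a single $P$ is this inequality with $P^{-1}$ in place of $Y_\omega$. One direction follows from $P^{-1}\succeq Y_\omega$, and the other from $P^{-1}=Y_\omega+\varepsilon I$ with $\varepsilon\downarrow0$.
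\end{remark}

\section{Covariance Intersection}

In CI there are $N$ estimates $z_i=H_ix+e_i$. The covariance of $e_i$ is at most $X_i\succ0$, and the cross-covariances are unknown. Following \cite{PHB}, this is modeled by \eqref{eq:oci} with $R=0$, $C=I$, $M=N$, and $W_i$ selecting the $i$th block of $e$. Then $W=I$ and $Z_\omega=\diag(\omega_1X_1^{-1},\dots,\omega_NX_N^{-1})$, so Theorem~\ref{th:main} reads as follows.

\begin{corollary}[cf.\ {\cite[Theorem~3]{PHB}}]
Let $F_\omega:=\sum_{i=1}^N\omega_iH_i^\top X_i^{-1}H_i$. If $(B^\star,\omega^\star)$ solves \eqref{eq:sdp} with $H^\top Z_\omega H=F_\omega$, then $B^\star$ and
\begin{equation*}
K^\star=F_{\omega^\star}^{-1}
\begin{bmatrix}\omega_1^\star H_1^\top X_1^{-1}&\cdots&\omega_N^\star H_N^\top X_N^{-1}\end{bmatrix}
\end{equation*}
are Kahan-family-optimal for CI. The CI problem and \eqref{eq:sdp} are each feasible exactly when $H$ has rank $n$.
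\end{corollary}

\section{Split Covariance Intersection}

In the generalized SCI problem of \cite{Cros}, the error is a sum $e^{(1)}+e^{(2)}$ of two uncorrelated terms. The first is described as in CI, by bounds $X_i^{(1)}\succ0$. The second has a known covariance $X^{(2)}$, which is taken positive definite as in \cite{PHB}. This is \eqref{eq:oci} with $R=X^{(2)}$, $X_i=X_i^{(1)}$, and $C=W=I$. Since $\Phi(I)=(X^{(2)}+I)^{-1}\succ0$, Theorem~\ref{th:pd} gives the next result.

\begin{corollary}[cf.\ {\cite[Theorem~4]{PHB}}]
Let $X^{(2)}\succ0$. If $(U^\star,B^\star,\omega^\star)$ solves \eqref{eq:sdp2} with these data, then $(K_{\omega^\star},B^\star)$ is Kahan-family-optimal for SCI. The second fused error component has covariance $B^{\star(2)}=K_{\omega^\star}X^{(2)}K_{\omega^\star}^\top$, and the covariance of the first is at most $B^\star-B^{\star(2)}$. The SCI problem and \eqref{eq:sdp2} are each feasible exactly when $H$ has rank $n$.
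\end{corollary}

\section{Conclusion}

Conservativeness over a member of the Kahan family is a single linear matrix inequality in the gain, the bound, and the weights. For $R=0$ and invertible $C$, the program of \cite{PHB} is what remains when the gain is removed from this inequality by a congruence. This gives a short proof of their theorem for every criterion, and the same reasoning applies when $R\succ0$.

\appendices

\section{Proof of Lemma~\ref{lem:incl}}\label{app:lemma}

We use the Schur complement criterion \cite[Chap.~1]{Zhang}: for symmetric $A$ and $D\succ0$,
\begin{equation}\label{eq:schur}
\begin{bmatrix}A&L\\ L^\top&D\end{bmatrix}\succeq0
\iff A\succeq LD^{-1}L^\top.
\end{equation}
Let $P\in\Pcal$. Applying the criterion to each diagonal block of
$\left[\begin{smallmatrix}X_b&W_b\\ W_b^\top&P^{-1}\end{smallmatrix}\right]$
in turn converts $X_b\succeq W_bPW_b^\top$ into $P^{-1}\succeq W_b^\top X_b^{-1}W_b$. Averaging with weights $\omega_b$ gives $P^{-1}\succeq Y_\omega$. \qed

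\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\emph{Step 1: Removing $P$.} By \eqref{eq:schur}, for every $P\succ0$,
\begin{equation*}
B\succeq KCPC^\top K^\top\iff
\begin{bmatrix}B&K\\ K^\top&C^{-\top}P^{-1}C^{-1}\end{bmatrix}\succeq0.
\end{equation*}
This holds for all $P\in\PKF(\omega)$ if and only if
\begin{equation}\label{eq:joint}
\begin{bmatrix}B&K\\ K^\top&Z_\omega\end{bmatrix}\succeq0.
\end{equation}
Indeed, \eqref{eq:joint} is sufficient because $P^{-1}\succeq Y_\omega$. For necessity, take $P=(Y_\omega+\varepsilon I)^{-1}\in\PKF(\omega)$ and let $\varepsilon\downarrow0$ in the block matrix. So the constraints of \eqref{eq:kahan} are $KH=I$ and \eqref{eq:joint}.

\emph{Step 2: Removing $K$.} Write $F:=H^\top Z_\omega H$. Suppose that $KH=I$ and \eqref{eq:joint} hold. Multiplying \eqref{eq:joint} by $\diag(I,H)$ on the right and by its transpose on the left gives
\begin{equation}\label{eq:reduced}
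\begin{bmatrix}B&I\\ I&F\end{bmatrix}\succeq0,
\end{equation}
which is the constraint of \eqref{eq:sdp}.

Conversely, suppose that \eqref{eq:reduced} holds. If $Fx=0$, the quadratic form of \eqref{eq:reduced} vanishes at $(0,x)$. By semidefiniteness the matrix annihilates this vector, and its first block row gives $x=0$. Thus $F\succ0$, and $B\succeq F^{-1}$ by \eqref{eq:schur}. The gain $K_\omega=F^{-1}H^\top Z_\omega$ satisfies $K_\omega H=I$ and, with $T:=[\,HF^{-1}\ \ I\,]$,
\begin{equation*}
\begin{bmatrix}B&K_\omega\\ K_\omega^\top&Z_\omega\end{bmatrix}
\succeq
\begin{bmatrix}F^{-1}&K_\omega\\ K_\omega^\top&Z_\omega\end{bmatrix}
=T^\top Z_\omega T\succeq0.
\end{equation*}

Hence \eqref{eq:kahan} and \eqref{eq:sdp} admit the same pairs $(B,\omega)$, and $K_\omega$ is a feasible gain for each such pair. Both problems minimize $J(B)$, so the optimality statement follows.

\emph{Step 3: Feasibility.} Condition (a) says that $WC^{-1}H$ is injective, that is,
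\begin{equation}\label{eq:kernel}
Hx=Cp\ \text{ and }\ Wp=0\quad\Longrightarrow\quad x=0.
\end{equation}

(a)$\Rightarrow$(b). As in \cite{PHB}, take all $\omega_b=1/M$. Then $p^\top Y_\omega p=0$ exactly when $Wp=0$. Putting $p=C^{-1}Hx$ shows that $F\succ0$, so $B=F^{-1}$ satisfies \eqref{eq:reduced}.

(b)$\Rightarrow$(c). If $(B,\omega)$ is feasible for \eqref{eq:sdp}, then $(K_\omega,B,\omega)$ is feasible for \eqref{eq:kahan} by Step~2. By Lemma~\ref{lem:incl}, $(K_\omega,B)$ is feasible for \eqref{eq:oci}.

(c)$\Rightarrow$(a). Let $(K,B)$ be feasible for \eqref{eq:oci}, and let $Hx=Cp$ and $Wp=0$. Since every $X_b\succ0$, there is $\varepsilon>0$ with $\varepsilon I\in\Pcal$. Since $Wp=0$, also $\varepsilon I+tpp^\top\in\Pcal$ for all $t\geq0$. Now $KCp=KHx=x$, so $B\succeq t\,xx^\top$ for all $t\geq0$. This forces $x=0$. \qed

\section{Proof of Theorem~\ref{th:pd}}\label{app:pd}

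The only additional ingredient is the variational formula for a Schur complement (cf.\ \cite{AT}), which we derive. For $Y\succeq0$, let $D:=Y+C^\top R^{-1}C$ and
\begin{equation*}
q_Y(z,p):=(z-Cp)^\top R^{-1}(z-Cp)+p^\top Yp.
\end{equation*}
Since $\ker D\subseteq\ker C$, we have $DD^+C^\top=C^\top$. With $p_z:=D^+C^\top R^{-1}z$, completing the square gives $q_Y(z,p)=z^\top\Phi(Y)z+(p-p_z)^\top D(p-p_z)$. Therefore
\begin{equation}\label{eq:var}
z^\top\Phi(Y)z=\min_p q_Y(z,p).
\end{equation}
It follows that $\Phi(Y)\succeq0$ and that $\Phi$ preserves the order $\succeq$. Exchanging the infima over $p$ and $\varepsilon>0$ shows that $\Phi(Y+\varepsilon I)\to\Phi(Y)$ as $\varepsilon\downarrow0$. Finally, the matrix inversion lemma states that $\Phi(P^{-1})=(R+CPC^\top)^{-1}$ for $P\succ0$.

These four properties are all that Steps~1 and~2 of Appendix~\ref{app:main} use about the map $Y\mapsto C^{-\top}YC^{-1}$. So, with $Z_\omega=\Phi(Y_\omega)$ and $F=H^\top Z_\omega H$, problem \eqref{eq:kahan} admits $(B,\omega)$ exactly when \eqref{eq:reduced} holds, and $K_\omega$ is then a feasible gain.

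The quadratic form of the second matrix in \eqref{eq:sdp2}, evaluated at $(x,-p)$, is
\begin{equation*}
x^\top(U-H^\top R^{-1}H)x+q_{Y_\omega}(Hx,p).
\end{equation*}
By \eqref{eq:var}, that constraint is equivalent to $H^\top R^{-1}H-U\preceq F$. Thus the two constraints of \eqref{eq:sdp2} imply \eqref{eq:reduced}. Conversely, if \eqref{eq:reduced} holds, both are satisfied by $U=H^\top R^{-1}H-F$, which lies in $S^n_+$ because $\Phi(Y_\omega)\preceq R^{-1}$. Hence \eqref{eq:kahan} and \eqref{eq:sdp2} admit the same pairs $(B,\omega)$, which proves the optimality statement.

By \eqref{eq:var}, $x^\top H^\top\Phi(Y)Hx=0$ exactly when $Hx=Cp$ for some $p\in\ker Y$. Both $W^\top W$ and the matrix $Y_\omega$ with uniform weights have kernel $\ker W$. So \eqref{eq:kernel} is equivalent to the nonsingularity of $H^\top\Phi(W^\top W)H$, and it implies $F\succ0$ for uniform weights. In that case $B=F^{-1}$ satisfies \eqref{eq:reduced}, and \eqref{eq:sdp2} is feasible. The last two implications of Step~3 used neither $R=0$ nor the invertibility of $C$. They show that feasibility of \eqref{eq:sdp2} implies feasibility of \eqref{eq:oci}, which in turn implies \eqref{eq:kernel}. \qed

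\begin{thebibliography}{99}

\bibitem{JU}
S.~J. Julier and J.~K. Uhlmann, ``A non-divergent estimation algorithm in the presence of unknown correlations,'' in \emph{Proc. American Control Conf.}, 1997.

\bibitem{LNY}
H.~Li, F.~Nashashibi, and M.~Yang, ``Split covariance intersection filter: Theory and its application to vehicle localization,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol.~14, no.~4, 2013.

\bibitem{Cros}
C.~Cros, P.-O. Amblard, C.~Prieur, and J.-F. Da~Rocha, ``Revisiting split covariance intersection: Correlated components and optimality,'' arXiv:2501.07915, 2025.

\bibitem{Reinhardt}
M.~Reinhardt, B.~Noack, P.~O. Arambel, and U.~D. Hanebeck, ``Minimum covariance bounds for the fusion under unknown correlations,'' \emph{IEEE Signal Process. Lett.}, vol.~22, no.~9, 2015.

\bibitem{Trumpf}
J.~Trumpf, B.~Zamani, and C.~Manzie, ``Conservative fusion of unbiased partial state estimates: CI is optimal,'' arXiv:2507.16216, 2025.

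\bibitem{PHB}
L.~Pedroso, W.~P.~M.~H. Heemels, and P.~Batista, ``A unified family-optimal solution to covariance intersection problems with semidefinite programming,'' arXiv preprint, Mar. 2026.

\bibitem{OCI}
L.~Pedroso, P.~Batista, \emph{et al.}, paper introducing overlapping covariance intersection, 2026. Cited here as reported in \cite{PHB}.

\bibitem{Forsling}
R.~Forsling, A.~Hansson, F.~Gustafsson, Z.~Sjanic, J.~L\"ofberg, and G.~Hendeby, ``Conservative linear unbiased estimation under partially known covariances,'' \emph{IEEE Trans. Signal Process.}, vol.~70, 2022.

\bibitem{Pukelsheim}
F.~Pukelsheim, \emph{Optimal Design of Experiments}. Wiley, 1993.

\bibitem{Kahan}
W.~Kahan, ``Circumscribing an ellipsoid about the intersection of two ellipsoids,'' \emph{Canad. Math. Bull.}, vol.~11, no.~3, 1968.

\bibitem{Zhang}
F.~Zhang, Ed., \emph{The Schur Complement and Its Applications}. Springer, 2005.

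\bibitem{AT}
W.~N. Anderson, Jr. and G.~E. Trapp, ``Shorted operators. II,'' \emph{SIAM J. Appl. Math.}, vol.~28, no.~1, 1975.

\end{thebibliography}

\end{document}
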